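# SHARP QUANTITATIVE DUALITY FOR DEGENERATE HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ennaji, Igbida and Nguyen proved a strong duality between the maximal subsolution of a degenerate Hamilton–Jacobi equation and a minimal flow problem. They left open whether the infimum over flows is attained. We characterize attainment among measure flows and show that it can fail for the Eikonal equation with a $C^\infty$ right-hand side. We then determine how fast the duality gap closes over flows of mass at most $M$. Suppose that the metric is comparable to $|F(x)|^\beta|q|$, with $F$ of Hölder regularity $s$, in a polyhedral or sufficiently regular domain of $\mathbb R^N$, $N\ge2$. The worst-case gap has exact order $M^{1-s\beta/(N-1)}$ if $s\beta>N-1$, and $(\log M)^{-N}$ if $s\beta=N-1$. It can close arbitrarily slowly if $s\beta<N-1$.

## 1. Introduction

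### 1.1. Motivation and related works

This paper concerns the Hamilton–Jacobi (HJ) equation $H(x,\nabla u)=0$ with Dirichlet data in a bounded domain $\Omega\subset\mathbb R^N$, $N\ge 2$. The sets $\{H(x,\cdot)\le0\}$ are compact and convex, and they contain the origin, though not necessarily in their interior. The model is the Eikonal equation
$$|\nabla u|=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$
where $f\ge0$ may vanish. Viscosity solutions are then not unique in general, and one selects the maximal subsolution.

Ennaji, Igbida and Nguyen [8] compute this function by an augmented Lagrangian method. Their main result [8, Theorem 3.10] is a duality which, for (1.1) and a measure $\rho\ge0$, reads
$$\max\Big\{\int u\,d\rho:\ |\nabla u|\le f,\ u|_{\partial\Omega}=0\Big\}=\inf\Big\{\int f|\phi|\,dx:\ \phi\in L^p,\ -\operatorname{div}\phi=\rho\Big\}.\tag{1.2}$$
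Whether the infimum is attained is left open in [8, Remark 3.12]. The identity also gives no bound on the size of nearly optimal flows, since $\int f|\phi|$ does not control $\int|\phi|$.

Optimal measure flows exist for nondegenerate metrics [6, 10]. Flow and transport formulations for degenerate metrics are developed in [9, 14]. Camilli and Grüne [4] remove the degeneracy by regularization and estimate the discretization error. We know of no earlier bound on the duality gap, or on the regularization error, in terms of the smoothness of $f$ alone.

Our approach goes through Sard's theorem, whose link with Aubry sets is known. Mather [13] used examples of Whitney type [18] to produce large quotient Aubry sets. Sorrentino [16] and Fathi, Figalli and Rifford [11] proved that these sets are small for smooth potentials. In [11], the quotient has zero length for $f=\sqrt V$ with $V\in C^{2N-3,1}$, which is also the threshold found below. On the side of Sard's theorem, the polynomial method is due to Yomdin [19, 20] and the endpoint $C^{N-1,1}$ to Bates [1]. The recent preprint [21] studies sets of exact critical values, including at that endpoint.

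### 1.2. Main contributions

Let $G(M)$ be the difference between the two sides of (1.2) when the flows are restricted to $\int|\phi|\le M$. Then (1.2) says that $G(M)\to0$. Let $u_\epsilon$ solve (1.1) with $f+\epsilon$ in place of $f$.

Our main result (Theorems 3.4 and 3.5) gives the exact worst-case orders over all $f=|F|^\beta$ with $F$ in the unit ball of $C^{k,\vartheta}$, $0<\vartheta\le1$. The domain is polyhedral, or its boundary is Lipschitz and as regular as $F$. With $\alpha=(k+\vartheta)\beta$, the orders are as follows.

| | $\sup_F G(M)$ | $\sup_F\Vert u_\epsilon-u\Vert_\infty$ |
|---|---|---|
| $\alpha>N-1$ | $\gamma_\alpha(M)=M^{1-\alpha/(N-1)}$ | $\omega_\alpha(\epsilon)=\epsilon^{1-(N-1)/\alpha}$ |
| $\alpha=N-1$ | $\gamma_\alpha(M)=(\log M)^{-N}$ | $\omega_\alpha(\epsilon)=(\log\frac1\epsilon)^{-N}$ |
| $\alpha<N-1$ | $\gamma_\alpha(M)=1$ | $\omega_\alpha(\epsilon)=1$ |

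We use the notation $\gamma_\alpha$, $\omega_\alpha$ throughout. For instance, for Lipschitz $f$ in the plane the worst-case gap has order $(\log M)^{-2}$.

The upper bounds hold for all compatible Dirichlet data, all $\rho$, and every metric comparable to $f(x)|q|$. The lower bounds hold already for (1.1) with $\rho=dx$. Without the comparability, even smooth data admit no rate (Section 5.4).

We also answer the question of attainment. For any continuous metric on a Lipschitz domain, an optimal measure flow exists if and only if the least Euclidean length of an optimal curve is $\rho$-integrable (Theorem 3.3). This holds for Eikonal equations with subanalytic data (Theorem 3.6). It fails for some $f\in C^\infty$ and for a polynomial Hamiltonian. In the $L^p$ classes of [8], attainment fails even for a semialgebraic $f$.

### 1.3. Plan of the paper

Section 2 introduces subsolutions and flows. Section 3 states the duality results and proves the attainment criterion. Section 4 proves the upper bounds. Section 5 contains the lower bounds and the counterexamples.

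## 2. Metric setting and admissible flows

### 2.1. Preliminaries

Throughout, $\Omega$ is a bounded connected Lipschitz domain, $D\subset\overline\Omega$ is closed and nonempty, and $\rho\in\mathcal M_b^+(\overline\Omega)$. We write $|A|$ for Lebesgue measure.

A *metric* is a continuous function $\sigma:\overline\Omega\times\mathbb R^N\to[0,\infty)$ that is sublinear in its second variable. It is the support function of compact convex sets $Z(x)\ni0$. For the HJ equation, $Z(x)=\{H(x,\cdot)\le0\}$. A *subsolution* is a Lipschitz function $w$ on $\overline\Omega$ with $\nabla w\in Z(x)$ a.e.

For a Lipschitz curve $\zeta:[0,1]\to\overline\Omega$, let $L(\zeta)$ be its Euclidean length and $L_\sigma(\zeta)=\int_0^1\sigma(\zeta,\dot\zeta)\,dt$. Let $d_\sigma(y,x)$ be the infimum of $L_\sigma$ over curves from $y$ to $x$.

**Lemma 2.1.** *Every subsolution $w$ is a uniform limit on $\overline\Omega$ of functions $\xi_j\in C^1(\mathbb R^N)$ with $\nabla\xi_j(x)\cdot q\le\sigma(x,q)+|q|/j$ on $\overline\Omega\times\mathbb R^N$. In particular $w(\zeta(1))-w(\zeta(0))\le L_\sigma(\zeta)$ for every curve $\zeta$.*

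*Proof.* Choose a finite smooth partition of unity $(\chi_i)$ near $\overline\Omega$, vectors $e_i$ and $c>0$ such that $B(x+\delta e_i,c\delta)\subset\Omega$ for $x\in\overline\Omega\cap\operatorname{supp}\chi_i$ and small $\delta$. Mollify a Lipschitz extension of $w$ at scale $c\delta$, and let $w^i(x)$ be the value of the result at $x+\delta e_i$. On $\overline\Omega$,
$$\nabla\sum\chi_iw^i=\sum\chi_i\nabla w^i+\sum(w^i-w)\nabla\chi_i .$$
The last sum is $O(\delta)$. The uniform continuity of $\sigma$ on $\overline\Omega\times\mathbb S^{N-1}$ gives the claim as $\delta\to0$. ∎

Fix $g:D\to\mathbb R$ with $g(x)-g(y)\le d_\sigma(y,x)$ on $D$. For $\epsilon\ge0$ set
$$u_\epsilon(x)=\inf\{g(\zeta(0))+L_\sigma(\zeta)+\epsilon L(\zeta):\ \zeta(0)\in D,\ \zeta(1)=x\},\qquad u=u_0.\tag{2.3}$$
This is a subsolution for $\sigma_\epsilon=\sigma+\epsilon|q|$, and it equals $g$ on $D$. By Lemma 2.1 it is the largest subsolution for $\sigma_\epsilon$ that is at most $g$ on $D$. The last property does not use the compatibility of $g$. In particular $\int u\,d\rho$ is the value of the maximization problem in [8].

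A curve attaining the infimum for $u(x)$ is called *optimal*. We denote by $\ell(x)\in[0,\infty]$ the infimum of the lengths of optimal curves, with $\inf\emptyset=\infty$.

### 2.2. Flows

**Definition 2.2.** The class $\mathcal F_{\mathcal M}$ consists of the $\phi\in\mathcal M_b(\overline\Omega)^N$ for which there is $\nu\in\mathcal M_b(D)$ with $\int\nabla\xi\cdot d\phi=\int\xi\,d(\rho-\nu)$ for all $\xi\in C^1(\mathbb R^N)$. The cost is
$$J(\phi)=\int\sigma\Big(x,\frac{d\phi}{d|\phi|}\Big)d|\phi|+\int g\,d\nu .$$
The class $\mathcal F_p$ consists of the $\phi\in L^p(\Omega)^N$ with $\int\nabla\xi\cdot\phi\,dx=\int\xi\,d\rho$ for all Lipschitz $\xi$ vanishing on $D$. The cost is
$$J(\phi)=\int\big(\sigma(x,\phi)-\nabla\tilde g\cdot\phi\big)dx+\int\tilde g\,d\rho,$$
which does not depend on the choice of the Lipschitz extension $\tilde g$ of $g$.

The second formulation is that of [8], with $(\Omega,D)$ in the role of $(\Omega_D,\Gamma_D)$. The terms containing $\tilde g$ are the normal trace term used there.

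From now on $\mathcal F$ denotes any one of the following classes:

- $\mathcal F_{\mathcal M}$;
- $\mathcal F_p$ with $1\le p<N/(N-1)$, which is nonempty by the Morrey inequality and the Hahn–Banach theorem;
- any nonempty $\mathcal F_p$, $p\le\infty$, when $D$ is the closure of a relatively open subset of $\partial\Omega$.

Write $\|\phi\|$ for the total mass of $\phi$, and put
$$\operatorname{gap}(\phi)=J(\phi)-\int u\,d\rho,\qquad E(\epsilon)=\int(u_\epsilon-u)\,d\rho,$$
$$G(M)=\inf\{\operatorname{gap}(\phi):\ \phi\in\mathcal F,\ \|\phi\|\le M\}.$$

## 3. HJ and quantitative duality results

### 3.1. Penalized duality and attainment

The case $\epsilon=0$ of the next result is the duality of [8]. The proof uses two classical ideas: the link between stability and dual attainment [7, Chap. III], and the construction of flows from curves [15, Chap. 4].

**Theorem 3.3.** *Let $\sigma$ be any metric.*

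1) *For every $\epsilon\ge0$,*
$$\inf_{\phi\in\mathcal F}\{\operatorname{gap}(\phi)+\epsilon\|\phi\|\}=E(\epsilon).\tag{3.4}$$

2) *The class $\mathcal F_{\mathcal M}$ contains a flow with zero gap if and only if $\int\ell\,d\rho<\infty$. This integral is then the least mass of such a flow. If it is infinite, no $\mathcal F_p$ contains a flow with zero gap.*

*Proof.* For $\phi\in\mathcal F_{\mathcal M}$, test with the approximations of $u_\epsilon$ from Lemma 2.1. For $\phi\in\mathcal F_p$, take $\tilde g=u_\epsilon$. In both cases
$$\operatorname{gap}(\phi)+\epsilon\|\phi\|\ge E(\epsilon).\tag{3.5}$$

*Measure flows.* Let $\epsilon>0$, and let $\rho_j=\sum_i a_i\delta_{x_i}$ be finite positive combinations converging weakly to $\rho$. Choose curves $\zeta_i$ realizing $u_\epsilon(x_i)$ up to $1/j$. Their lengths are at most $C/\epsilon$. Set $\phi_j=\sum a_i(\zeta_i)_\#(\dot\zeta_i\,dt)$ and $\nu_j=\sum a_i\delta_{\zeta_i(0)}$. Then $\phi_j$ is a flow for $\rho_j$, and by sublinearity
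$$J(\phi_j)+\epsilon\|\phi_j\|\le\int(u_\epsilon+1/j)\,d\rho_j .$$
Weak compactness and lower semicontinuity give $\phi_\epsilon\in\mathcal F_{\mathcal M}$ with equality in (3.5). By (2.3), $u_\epsilon\downarrow u$ as $\epsilon\downarrow 0$. Hence $\operatorname{gap}(\phi_\epsilon)\le E(\epsilon)\to0$, which settles $\epsilon=0$ as well.

*Flows in $L^p$.* By (3.5) and the inclusion $\mathcal F_p\subset\mathcal F_1$, we may assume $p>1$. The set $\mathcal C$ of measurable selections of $Z(x)+\overline B(0,\epsilon)$ is convex and weakly\* compact in $L^\infty$. By the minimax theorem, the left side of (3.4) equals
$$\inf_{\phi\in\mathcal F_p}\max_{\eta\in\mathcal C}\int(\eta-\nabla u)\cdot\phi=\max_{\eta\in\mathcal C}\inf_{\phi\in\mathcal F_p}\int(\eta-\nabla u)\cdot\phi .$$
Suppose the inner infimum on the right is finite. By Hahn–Banach, $\eta-\nabla u$ is then an $L^{p'}$ limit of gradients of Lipschitz functions vanishing on $D$. If $p'>N$ we use Morrey's inequality, and otherwise the Poincaré and trace inequalities. They give $\eta-\nabla u=\nabla\xi$, where $\xi$ is Lipschitz and vanishes on $D$. Thus $u+\xi\le u_\epsilon$, and the inner infimum equals $\int\xi\,d\rho\le E(\epsilon)$. This proves 1).

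*Attainment.* The function $\epsilon\mapsto u_\epsilon(x)$ is concave, so $(u_\epsilon(x)-u(x))/\epsilon$ increases as $\epsilon\downarrow0$ to a limit $\ell'\le\ell(x)$. Suppose $\ell'<\infty$, and let $\zeta_\epsilon$ realize $u_\epsilon(x)$ up to $\epsilon^2$. Then
$$\big[g(\zeta_\epsilon(0))+L_\sigma(\zeta_\epsilon)-u(x)\big]+\epsilon L(\zeta_\epsilon)\le\epsilon\ell'+\epsilon^2,$$
and the bracket is nonnegative. Parametrize these curves with constant speed. Ascoli's theorem and lower semicontinuity give an optimal curve of length at most $\ell'$. Therefore $\ell'=\ell(x)$, and $E(\epsilon)/\epsilon\uparrow\int\ell\,d\rho$.

By (3.5), any flow with zero gap has mass at least $\int\ell\,d\rho$. Conversely, if this integral is finite, then $\|\phi_\epsilon\|\le E(\epsilon)/\epsilon\le\int\ell\,d\rho$. Any weak limit of $\phi_\epsilon$ then has zero gap and satisfies the same mass bound. ∎

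### 3.2. The sharp rate

For $s>0$ write $s=k+\vartheta$, with $k$ an integer and $0<\vartheta\le1$, and set $\mathrm{Lip}^s=C^{k,\vartheta}$. Thus $\mathrm{Lip}^1$ is the Lipschitz class. We consider the following assumptions, with $\Lambda\ge1$ and $\beta>0$.

- **(A1)** $\Lambda^{-1}f(x)|q|\le\sigma(x,q)\le\Lambda f(x)|q|$, where $f=|F|^\beta$ and $F:\overline\Omega\to\mathbb R^d$ is continuous.
- **(A2)** $F$ extends to $\mathbb R^N$ with $\|F\|_{\mathrm{Lip}^s}\le\Lambda$.
- **(A3)** $\overline\Omega$ is a finite union of simplices, or $\partial\Omega$ is of class $\mathrm{Lip}^{\max(s,1)}$.

No assumption is made on the zero set of $F$. We put $\alpha=s\beta$. Our main result consists of the next two theorems.

**Theorem 3.4.** *Assume (A1)–(A3). There are $C$ and $M_0$, depending only on $\Omega,d,s,\beta,\Lambda$ and $\rho(\overline\Omega)$, with the following properties.*

1) *Let $0<\epsilon\le\frac12$, and let $\tilde\sigma$ be a metric with $|\tilde\sigma(x,q)-\sigma(x,q)|\le\epsilon|q|$. Define $\tilde u$ as $u$ in (2.3), with $\tilde\sigma$ in place of $\sigma$. Then $\|\tilde u-u\|_\infty\le C\omega_\alpha(\epsilon)$.*

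2) *For $M\ge M_0$ we have $G(M)\le C\gamma_\alpha(M)$.*

**Theorem 3.5.** *Let $s,\beta>0$, $D=\partial\Omega$, $g=0$ and $\rho=dx$. Consider the metrics $\sigma=|F|^\beta|q|$ with $F$ scalar and $\|F\|_{\mathrm{Lip}^s}\le1$. There is $c=c(\Omega,s,\beta)>0$ such that the following hold.*

1) *For each $\epsilon\in(0,\frac12]$, some $F$ satisfies $E(\epsilon)\ge c\,\omega_\alpha(\epsilon)$.*

2) *For each large $M$, some $F$ satisfies $G(M)\ge c\,\gamma_\alpha(M)$.*

3) *For each positive function $\eta(M)=o(\gamma_\alpha(M))$, a single $F$ satisfies $\limsup_{M\to\infty}G(M)/\eta(M)=\infty$.*

For subanalytic data, the gap closes at a finite mass.

**Theorem 3.6.** *Assume (A1), with $\overline\Omega$ and $F$ subanalytic. Then $\|u_\epsilon-u\|_\infty\le C\epsilon$ for small $\epsilon$. Consequently $\ell\le C$, and $\mathcal F_{\mathcal M}$ contains a flow with zero gap.*

To pass between $\epsilon$ and $M$ we use the following elementary fact. For fixed $\kappa>0$,
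$$\epsilon=\frac{\kappa\,\gamma_\alpha(M)}{M}\quad\Longrightarrow\quad\lim_{M\to\infty}\frac{\omega_\alpha(\epsilon)}{\gamma_\alpha(M)}=\kappa^b,\qquad b=\Big(1-\frac{N-1}{\alpha}\Big)_+<1.\tag{3.6}$$

## 4. The Sard technique

### 4.1. Reduction to near-critical values

We turn a subsolution for one metric into a subsolution for the other by reparametrizing its values. The device is in the spirit of Kurdyka's desingularizing functions [12].

**Lemma 4.7.** *Assume (A1), and let $\tilde\sigma$, $\tilde u$ be as in Theorem 3.4. Put $V(t)=\max_{v\in\{u,\tilde u\}}|v(\{f\le t\})|$. Then*
$$\|\tilde u-u\|_\infty\le\Lambda\epsilon\int_{\Lambda\epsilon}^\infty\frac{V(t)}{t^2}\,dt.\tag{4.7}$$

*Proof.* Let $a(x)=(1-\Lambda\epsilon/f(x))_+$, with $a=0$ where $f=0$. Where $a>0$ we have $\epsilon|q|\le(1-a)\sigma$, so $a\sigma\le\tilde\sigma\le(2-a)\sigma$. Hence $a\sigma\le\tilde\sigma$ and $a\tilde\sigma\le\sigma$ everywhere.

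Let $v$ be one of $u,\tilde u$, and let $v'$ be the other. On the interval $I=v(\overline\Omega)$ define
$$m(\tau)=\min\{f(x):v(x)=\tau\},\qquad \psi=\min(1,\Lambda\epsilon/m).$$
The function $m$ is lower semicontinuous. Set
$$w(x)=v(x)-\int_{\min I}^{v(x)}\psi(\tau)\,d\tau .$$
Then $\nabla w=(1-\psi(v))\nabla v$ a.e. Since $m(v(x))\le f(x)$, we have $0\le1-\psi(v)\le a$. So $w$ is a subsolution for the metric of $v'$. Also $w\le v\le g$ on $D$, and thus $w\le v'$. It follows that
$$v-v'\le\int_I\psi\le\int_0^1|\{m\le\Lambda\epsilon/\lambda\}|\,d\lambda .$$
Finally $\{m\le t\}=v(\{f\le t\})$, and the change of variables $t=\Lambda\epsilon/\lambda$ gives (4.7). ∎

**Proposition 4.8.** *Let $Q=[0,1]^N$, $\|F\|_{\mathrm{Lip}^s(Q)}\le\Lambda$, $f=|F|^\beta$ and $\alpha=s\beta\ge N-1$. Let $0<t\le\frac12$, and let $v$ be Lipschitz on $Q$ with $|\nabla v|\le\Lambda(f+t)$ a.e. Then*
$$|v(\{f\le t\})|\le C\omega_\alpha(t),\qquad C=C(N,d,s,\beta,\Lambda).$$

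We first deduce the theorems from this estimate.

*Proof of Theorem 3.4.* Both $v=u$ and $v=\tilde u$ satisfy $|\nabla v|\le\Lambda f+\epsilon$. Hence $V\le C$, and (4.7) gives 1) when $\alpha<N-1$.

Let $\alpha\ge N-1$. By (A3), $\overline\Omega$ is covered by finitely many images of maps $\Phi_i:Q\to\overline\Omega$ of class $\mathrm{Lip}^{\max(s,1)}$. The maps $F\circ\Phi_i$ are bounded in $\mathrm{Lip}^s$. By Lemma 2.1, $|\nabla(v\circ\Phi_i)|\le C(f\circ\Phi_i+t)$ for $t\ge\epsilon$. Proposition 4.8 therefore gives $V(t)\le C\omega_\alpha(t)$ for $\epsilon\le t\le\frac12$.

If $\alpha>N-1$, inserting this in (4.7) gives 1). If $\alpha=N-1$, the right side of (4.7) is at most $V(\sqrt\epsilon)+C\sqrt\epsilon\le C\omega_\alpha(\epsilon)$.

For 2), apply 1) with $\tilde\sigma=\sigma_\epsilon$ to get $E(\epsilon)\le C\omega_\alpha(\epsilon)$. Take $\epsilon$ as in (3.6), with $\kappa$ large. For large $M$ we then have $E(\epsilon)<\epsilon M$. By (3.4), some $\phi\in\mathcal F$ satisfies $\operatorname{gap}(\phi)+\epsilon\|\phi\|<\epsilon M$. Both terms are nonnegative, so $\|\phi\|<M$ and $\operatorname{gap}(\phi)<\kappa\gamma_\alpha(M)$. ∎

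*Proof of Theorem 3.6.* By the triangulation theorem for functions [5, Chap. 4], there is a subanalytic homeomorphism $T$ from a finite simplicial complex onto $\overline\Omega$ such that $|F|\circ T$ is affine on each simplex. By Łojasiewicz's inequality [2], $T$ is Hölder continuous, with some exponent $\kappa>0$.

The images under $T$ of the segments contained in a simplex form a definable family. Their coordinates therefore have a uniformly bounded number of intervals of monotonicity [5]. Hence $T([z,z'])$ has length at most $C|z-z'|^\kappa$.

Let $t\ge\epsilon$ be small. A point $z$ with $f(T(z))\le t$ lies within $Ct^{1/\beta}$ of the face of its simplex on which $F\circ T=0$. On the segment from $z$ to the nearest point of that face we have $f\circ T\le t$. By Lemma 2.1, $v\circ T$ varies by at most $Ct^{1+\kappa/\beta}$ on this segment, and by at most $C\epsilon$ on the face.

Thus $V(t)\le C(\epsilon+t^{1+\kappa/\beta})$ for small $t\ge\epsilon$, and $V\le C$ always. Now (4.7) gives $\|u_\epsilon-u\|_\infty\le C\epsilon$. The other assertions follow from Theorem 3.3 and its proof. ∎

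### 4.2. The estimate on near-critical values

We use three classical facts about a polynomial map $P$ of degree at most $k$ on a cube $S$ of side $R$. The constants depend only on $N,d,k$, and we write $A=\sup_S|P|$.

- **(P1)** Each set $\{x\in S:|P|\le a\}$ has at most $C$ connected components. Two points of a component can be joined within it by a curve of length at most $CR$ [20, Chap. 4].
- **(P2)** $|D^jP|\le CAR^{-j}$ on $S$ (Markov's inequality).
- **(P3)** If $k\ge1$ and $A>0$, then $|\{x\in S:|P|\le\eta A\}|\le C\eta^{1/k}|S|$ [3].

*Proof of Proposition 4.8.* Choose $\delta=2^{-n}$ so that $h=\delta^3$ satisfies $h\le t^{1/\alpha}<8h$. Then $n\ge1$, and $|F|\le(8h)^s$ on $\{f\le t\}$.

*Step 1: Yomdin's argument.* Let $S$ be a dyadic cube of side $h$, and let $P$ be a Taylor polynomial of $F$ of degree $k$ at a point of $S$. Since $|F-P|\le Ch^s$ on $S$,
$$S\cap\{f\le t\}\subset S\cap\{|P|\le Ch^s\}\subset\{f\le C'h^\alpha\}.$$
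By (P1) and Lemma 2.1,
$$|v(S\cap\{f\le t\})|\le Ch^{1+\alpha}.\tag{4.8}$$
Summing over the $h^{-N}$ cubes proves the proposition for $\alpha>N-1$.

*Step 2: the flat set.* Let now $\alpha=N-1$, and put
$$K=\{x\in Q:\ |D^jF(x)|\le(8\delta)^{s-j}\ \text{ for }0\le j\le k\}.$$
If $K\neq\emptyset$, Taylor's formula gives $|F|\le C(\operatorname{dist}(\cdot,K)+\delta)^s$. Hence $|\nabla v|\le C(\operatorname{dist}(\cdot,K)+\delta)^{N-1}$. Lemma 4.9 below yields $|v(K)|\le Cn^{-N}\le C\omega_\alpha(t)$.

*Step 3: the remaining set.* If $k=0$, then $\{f\le t\}\subset K$ and we are done. Let $k\ge1$. Consider a dyadic cube $S$ of side $\delta^2$ containing a point $x\notin K$. Let $P$ be the Taylor polynomial at $x$, and let $A=\sup_S|P|$. By (P2), for some $j\le k$,
$$A\ge c\,\delta^{2j}\delta^{s-j}\ge c\,\delta^{s+k}=c\,\delta^{2s-\vartheta}.$$
On any dyadic $h$-cube in $S$ that meets $\{f\le t\}$, Taylor's formula and (P2) give
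$$|P|\le C\delta^{2s}+CA\,h/\delta^2\le CA\delta^\vartheta .$$
By (P3), these cubes have total volume at most $C\delta^{\vartheta/k}|S|$. As $S$ varies they cover $\{f\le t\}\setminus K$. By (4.8), each contributes at most $Ch^N$ to the measure of the image. Therefore $|v(\{f\le t\}\setminus K)|\le C\delta^{\vartheta/k}\le Cn^{-N}$. ∎

The next lemma is the key to the critical case.

**Lemma 4.9.** *Let $K\subset Q$ be compact and nonempty, let $n\ge1$, and set $r=\operatorname{dist}(\cdot,K)+2^{-n}$. If $v$ is Lipschitz on $Q$ and $|\nabla v|\le r^{N-1}$ a.e., then $|v(K)|\le C(N)\,n^{-N}$.*

*Proof.* Assume $|v(K)|>0$. Push Lebesgue measure on $v(K)$ forward by a Borel right inverse of $v|_K$. This gives a measure $\mu$ on $K$ whose image under $v$ is Lebesgue measure on $v(K)$.

Let $\mathcal D_j$ be the partition of $Q$ into dyadic cubes of side $2^{-j}$. If $j\le n$ and $S\in\mathcal D_j$ meets $K$, then
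$$r\le C_02^{-j}\ \text{ on }S,\qquad \mu(S)\le\operatorname{osc}_Sv\le C_1|S|,\tag{4.9}$$
with dimensional constants $C_0,C_1$. The numbers $\theta_j=\max_{S\in\mathcal D_j}\mu(S)/|S|$ therefore satisfy
$$|v(K)|=\theta_0\le\theta_1\le\dots\le\theta_n\le C_1.$$
We claim that
$$0\le a\le b\le n,\quad \theta_b\le2\theta_a\quad\Longrightarrow\quad b-a+1\le C\theta_a^{-1/N}.\tag{4.10}$$
Given the claim, group the indices $j$ according to the interval $[2^i\theta_0,2^{i+1}\theta_0)$ that contains $\theta_j$. We obtain
$$n+1\le C\sum_{i\ge0}(2^i\theta_0)^{-1/N}\le C\theta_0^{-1/N},$$
which is the lemma.

To prove (4.10), put $\theta=\theta_a$ and $\lambda=\theta^{1/N}$. Choose $S_0\in\mathcal D_a$ with $\mu(S_0)=\theta|S_0|$. Fix a dimensional constant $c_0>0$ with $C_0c_0\le1$ and $C_1c_0^N\le1/18$. Call an integer $j\in[a,b]$ *good* if $2^{-b}\le c_0\lambda2^{-j}$. Since $\lambda\le C_1^{1/N}$, at most $C/\lambda$ indices are not good.

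Let $j$ be good, and put $R=2^{-j}$. Every cube of $\mathcal D_j$ has density at most $2\theta$. Hence the cubes $S\subset S_0$ of $\mathcal D_j$ with $\mu(S)\ge\theta|S|/2$ fill at least one third of $S_0$. Fix such a cube $S$.

The image of $\mu|_S$ under $v$ is dominated by Lebesgue measure. So there are $\tau_1<\tau_2$ with
$$\mu(S\cap\{v\le\tau_1\})=\mu(S\cap\{v\ge\tau_2\})=\tfrac13\mu(S),$$
$$\Delta:=\tau_2-\tau_1\ge\tfrac13\mu(S)\ge\tfrac16(\lambda R)^N .$$
Let $A_1$ be the union of the cubes of $\mathcal D_b$ in $S$ that meet $K\cap\{v\le\tau_1\}$. Define $A_2$ in the same way from $K\cap\{v\ge\tau_2\}$. Since $\theta_b\le2\theta$, we have $|A_1|,|A_2|\ge R^N/12$. By (4.9) and the choice of $c_0$, on each of these small cubes $r\le\lambda R$ and the oscillation of $v$ is at most $\Delta/3$.

Let $\eta$ be the continuous function equal to $0$ below $\tau_1+\Delta/3$, equal to $1$ above $\tau_2-\Delta/3$, and affine in between. Set
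$$W=\eta(v)\,\min\Big\{1,\Big(2-\frac r{\lambda R}\Big)_+\Big\}.$$
Then $W=0$ on $A_1$ and $W=1$ on $A_2$. Poincaré's inequality gives $\int_S|\nabla W|\ge cR^{N-1}$.

On the other hand, $|\eta'|\le18(\lambda R)^{-N}$. The gradient of the second factor of $W$ is at most $(\lambda R)^{-1}\mathbf 1_{\{\lambda R\le r\le2\lambda R\}}$. Hence
$$|\nabla W|\le19\,(\lambda R)^{-N}r^{N-1}\mathbf 1_{\{r\le2\lambda R\}}\quad\text{a.e.}$$
Combining the two estimates and summing over the cubes $S$, we obtain for every good $j$
$$\int_{S_0}\Big(\frac{2^jr}{\lambda}\Big)^{N-1}\mathbf 1_{\{2^jr/\lambda\le2\}}\,dx\ge c\lambda|S_0| .$$
As $N\ge2$, the sum of these integrands over all $j$ is at most $2^N$ at every point. There are thus at most $C/\lambda$ good indices, and (4.10) follows. ∎

**Remark 4.10.** Taking $F=\nabla v$ in Proposition 4.8 gives a quantitative form of Bates' theorem. If $\|v\|_{C^{N-1,1}(Q)}\le1$ and $0<t\le\frac12$, then $|v(\{|\nabla v|\le t\})|\le C(\log\frac1t)^{-N}$.

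## 5. Examples

In this section $D=\partial\Omega$, $g=0$ and $\rho=dx$. We write $\mathbf 1=(1,\dots,1)$.

### 5.1. Optimality of the rates

The construction follows Whitney's idea [18]. We use finite Peano arcs, with gaps tuned to $\epsilon$.

**Lemma 5.11.** *Let $\alpha>0$ and $0<\epsilon\le\frac12$. There are a polygonal arc $\Sigma\subset Q$ from $0$ to $\mathbf 1$ and a function $v:\Sigma\to[0,1]$ with $v(0)=0$, $v(\mathbf 1)\ge c(N,\alpha)\,\omega_\alpha(\epsilon)$ and*
$$|v(x)-v(y)|\le|x-y|^{1+\alpha}+\epsilon|x-y| .\tag{5.11}$$

*Proof.* Let $n\ge1$ be the least integer with $3^{-n\alpha}\le\epsilon$. Take positive numbers $\delta_0,\dots,\delta_{n-1}$ with sum at most $1/5$, to be chosen below.

Starting from $Q$, replace each cube of generation $j<n$ and side $R_j$ by $3^N$ children, arranged in a product pattern with gaps $w_j=\delta_jR_j$. Their side is $R_{j+1}=(R_j-2w_j)/3$. Thus $R_j\ge\frac35\,3^{-j}$ and $w_j\le R_{j+1}$.

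*The arc.* Each cube has an entry corner and, opposite to it, an exit corner. For $Q$ these are $0$ and $\mathbf 1$. After reflections, suppose that a parent is entered at its lowest corner.

Index its children by $a\in\{0,1,2\}^N$ and order them inductively: for $a_N=0,1,2$, run through the order of $\{0,1,2\}^{N-1}$ forward, backward and forward. The $i$-th coordinate of the entry corner of child $a$ is the lower endpoint if $\sum_{l\ne i}a_l$ is even, and the upper endpoint otherwise.

At a step $a\to a\pm e_i$ we have $a_l\in\{0,2\}$ for $l<i$, and the sign is $+$ exactly when $\sum_{l\neq i}a_l$ is even. Hence the exit corner of each child faces the entry corner of the next across a gap. Join them by a segment, called a *link*. The first child has the entry corner of the parent, and the last child has its exit corner.

Let $\Sigma$ consist of all links, together with the entry-to-exit diagonals of the cubes of generation $n$. Let $v_0$ start from $0$, stay constant on the links, and increase linearly by $3^{-Nn}$ along each diagonal. Then $v_0(\mathbf 1)=1$.

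*The increments.* For $x,y\in\Sigma$, one of the following holds:

- (a) for some $j<n$, $|x-y|\ge w_j$ and $|v_0(x)-v_0(y)|\le3^{-Nj}$;
- (b) $|v_0(x)-v_0(y)|\le3^{-Nn}|x-y|/R_n$.

To see this, let $x,y$ lie in one cube of generation $j$, starting with $j=0$. If $j=n$, then (b) holds. Suppose $j<n$.

If both points lie in the union of one child and its adjacent links, project them onto that child. This preserves $v_0$ and does not increase their distance, so we may pass to generation $j+1$. Otherwise they lie in disjoint closed faces of the rectangular grid generated by the children. That grid has spacing at least $w_j$, so (a) holds.

*The gaps.* Put $e=(1+\alpha-N)/(1+\alpha)$, and with $c$ small choose
$$(\delta_j,A)=\begin{cases}\big(c\,3^{-(n-j)e},\ 3^{-n(1+\alpha-N)}\big)&\text{if }\alpha>N-1,\\ \big(1/(5n),\ n^{-N}\big)&\text{if }\alpha=N-1,\\ \big(c\,3^{je},\ 1\big)&\text{if }\alpha<N-1.\end{cases}$$
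In each case $\sum\delta_j\le1/5$, and $A$ is comparable to $\omega_\alpha(\epsilon)$. Moreover
$$w_j^{1+\alpha}\ge c(\delta_j3^{-je})^{1+\alpha}3^{-Nj}\ge cA\,3^{-Nj},\qquad A\,3^{-Nn}/R_n\le2\cdot3^{-n\alpha}\le2\epsilon .$$
By (a) and (b), a small fixed multiple of $Av_0$ has the required properties. ∎

*Proof of Theorem 3.5.* After a translation and a dilation, we may assume that $\overline U\subset\Omega$, where $U=(-1,4)^N$. Let $(\epsilon_j)_{j\ge1}$ be any sequence in $(0,\frac12]$. We construct one admissible $F$ such that
$$E(\epsilon_j)\ge c\,2^{-j(1+\alpha)}\omega_\alpha(\epsilon_j)\qquad\text{for all }j.\tag{5.12}$$

Place in $Q_j=[2^{-j},2^{1-j}]^N$ a scaled copy $\Sigma_j$ of the arc given by Lemma 5.11 for $\epsilon_j$. Let $v_j$ be the transported function, multiplied by $2^{-j(1+\alpha)}$. It still satisfies (5.11) with $\epsilon=\epsilon_j$.

Put $B=[2,3]^N$. Let $K'$ be the union of $B$, all the arcs $\Sigma_j$, and the two diagonal segments from $-\mathbf 1$ to $0$ and from $\mathbf 1$ to $2\cdot\mathbf 1$. The set $K=K'\cup(\mathbb R^N\setminus U)$ is closed.

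Let $\mathsf d$ be the regularized distance to $K$ [17, Chap. VI]. It is comparable to $\operatorname{dist}(\cdot,K)$ and satisfies $|D^i\mathsf d|\le C_i\mathsf d^{1-i}$ off $K$. For a small constant $c$, the function $F=c\,\mathsf d^s$ has $\|F\|_{\mathrm{Lip}^s}\le1$. The function $f=F^\beta$ is comparable to $\operatorname{dist}(\cdot,K)^\alpha$.

Curves in $K$ have zero cost, so $u(0)=0$ and $u$ is constant on $B\cup\bigcup_j\Sigma_j$. By continuity, $u=0$ on $B$.

Fix $j$. The projection onto $Q_j$ sends $K'\setminus\Sigma_j$ to the endpoints of $\Sigma_j$. Define $v$ on $K'$ by composing $v_j$ with this projection, and set $v=0$ outside $U$. Then (5.11) holds on $K$ with $\epsilon=\epsilon_j$. Indeed, the projection is 1-Lipschitz, $0\le v\le1$, and the points where $v\ne0$ are at distance at least $1$ from $\mathbb R^N\setminus U$.

The Whitney extension $\bar v=\sum_i\varphi_i\,v(p_i)$ of [17, Chap. VI] is Lipschitz. For $x\notin K$, with a nearest point $p\in K$, we have
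$$\nabla\bar v(x)=\sum_i\nabla\varphi_i(x)\big(v(p_i)-v(p)\big).$$
This sum has a bounded number of nonzero terms. In each of them $|p_i-p|\le C\operatorname{dist}(x,K)$ and $|\nabla\varphi_i|\le C/\operatorname{dist}(x,K)$. Hence $|\nabla\bar v|\le C(f+\epsilon_j)$ off $K$. At almost every point of $K$, (5.11) gives $|\nabla\bar v|\le\epsilon_j$.

Since $\bar v=0$ on $\partial\Omega$, we conclude that $u_{\epsilon_j}\ge\bar v/C$. On $B$ we have $\bar v\ge c\,2^{-j(1+\alpha)}\omega_\alpha(\epsilon_j)$ and $u=0$. Elsewhere $u_{\epsilon_j}\ge u$. This proves (5.12), and the case $j=1$ is assertion 1).

By (3.5), $G(M)\ge E(\epsilon)-\epsilon M$. By (3.6) and (5.12), for each $j$ there are $\kappa_j>0$ and $M_j^0$, independent of the sequence $(\epsilon_i)$, such that
$$M\ge M_j^0,\quad \epsilon_j=\kappa_j\gamma_\alpha(M)/M\quad\Longrightarrow\quad G(M)\ge\kappa_j\gamma_\alpha(M).$$
The case $j=1$ is assertion 2). For 3), choose $M_j\ge\max(j,M_j^0)$ with $\kappa_j\gamma_\alpha(M_j)\ge j\,\eta(M_j)$, and use the corresponding sequence $(\epsilon_j)$. ∎

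### 5.2. Smooth data with no optimal flow

*An Eikonal equation.* Let $B\subset\Omega$ be a closed ball. Let $\Sigma\subset\overline\Omega$ be a simple arc from $\partial\Omega$ to $B$ that meets these sets only at its endpoints. Choose it of infinite length, but locally rectifiable away from one point. Let $f\ge0$ be a $C^\infty$ function with zero set $B\cup\Sigma$.

By continuity, $u=0$ on $B\cup\Sigma$. An optimal curve ending in $B$ would have zero cost, so it would stay in $B\cup\Sigma$ and cover $\Sigma$. Hence $\ell=\infty$ on $B$, and by Theorem 3.3 no flow has zero gap. Yet, if $\Omega$ is smooth, Theorem 3.4 shows that $G(M)$ decays faster than every power of $M$.

*A polynomial Hamiltonian.* In $\Omega=B(0,2)\subset\mathbb R^2$ take
$$H(x,p)=|p|^2+2b(x)\cdot p,\qquad b(x)=(1-|x|^2)x+x^\perp .$$
Then $\sigma(x,q)=|b||q|-b\cdot q$. In $\{|x|\ge1\}$, the curves of zero cost are the reparametrized forward orbits of $b$. The orbits issued from $\partial\Omega$ accumulate on the whole unit circle without reaching it. In particular $u=0$ on that circle.

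An optimal curve ending in the unit disc would have an initial part that is optimal for a point of the circle. This part would have zero cost, which is impossible. So $\ell=\infty$ on the disc, and again no flow has zero gap.

### 5.3. An optimal measure but no optimal $L^1$ flow

Let $\Omega$ be a ball, $B\subset\Omega$ a closed ball, and $S$ a segment joining $B$ to $\partial\Omega$. Take $f=\operatorname{dist}(\cdot,B\cup S)$ in (1.1). This function is semialgebraic, so Theorem 3.6 provides an optimal measure flow. Here $\{u=0\}=B\cup S\cup\partial\Omega$.

Suppose that $\phi\in\mathcal F_1$ has zero gap. Then $\nabla u\cdot\phi=f|\phi|\ge0$ a.e. Let $\chi\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ near $B$. Testing with $\chi\,(1-u/\delta)_+$ gives
$$|B|\le\int_{\{u<\delta\}}|\nabla\chi||\phi|\,dx\longrightarrow0\qquad\text{as }\delta\to0,$$
a contradiction. Thus the infimum in (1.2) is not attained for any $p$.

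### 5.4. Anisotropic degeneracy

Assumption (A1) cannot be dropped from Theorem 3.4, even for smooth coefficients. In $\Omega=B(0,2)\subset\mathbb R^2$, let
$$\sigma(x,q)=|n(x)\cdot q|,\qquad n(x)=x+a(|x|)x^\perp .$$
Here $a$ is smooth and nondecreasing, vanishes on $[0,1]$, and is positive on $(1,2]$.

In polar coordinates, the spirals $\dot r=-ra(r)$, $\dot\theta=1$ have zero cost and accumulate on the unit circle. Hence $u\le(1-|x|^2)/2$ in the unit disc.

For $0<\delta\le1$, the function $\frac12((1+\delta)^2-|x|^2)_+$ is a subsolution for $\sigma_\epsilon$ with $\epsilon=2a(1+\delta)$. Thus $u_\epsilon-u\ge\delta$ in the unit disc, and (3.5) gives
$$G(M)\ge\pi\delta-2a(1+\delta)M .$$
Given a positive function $\eta(M)\to0$, choose $M_j\to\infty$ with $\eta(M_j)\le j^{-2}$. Then take $a$ so flat that $a(1+1/j)\le1/(jM_j)$ for all $j$. We obtain $G(M_j)\ge j\,\eta(M_j)$, so no rate holds.
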